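\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Bayesian Network Theory by Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear Bayesian Network (BN) describes each of its variables by one regression equation. Duttweiler, Thurston and Almudevar collected these equations in a \textit{structural hypergraph}, and proved that its Laplacian is the inverse covariance matrix of the network. We prove their theorem with a single covariance computation, without solving the equations or using acyclicity. We then obtain their eigenvalue bound and their eigenvalue symmetry for trees from one matrix identity. Their converse to the symmetry result is shown to be false as stated, and true almost surely for independent continuous weights.
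\end{abstract}

\textbf{Keywords:} Bayesian Network, Hypergraph Laplacian, Whitening, Inverse covariance matrix, Spectral symmetry

\textbf{MSC:} 05C50, 62H22

\section{Introduction}

A Bayesian Network (BN) records the dependence among $p$ random variables in a directed acyclic graph (DAG). Recovering the whole graph from data is difficult, so it is useful to know which of its features can be read from a few numbers. Duttweiler, Thurston and Almudevar \cite{DTA} proposed using the eigenvalues of the normalized inverse covariance matrix, and later built a hypothesis test on the largest one \cite{DTA2}. Their main result, restated here as Theorem \ref{main}, identifies this matrix with the normalized Laplacian of a weighted hypergraph.

The proof in \cite{DTA} starts from the model $X=A^TX+\epsilon$. It uses the nilpotency of $A$ to invert $I-A$, solves for $X$, writes the covariance matrix as a triple product, inverts that product, and splits the result into two factors, which are then recognized as the incidence matrix and its transpose. Solving for $X$ first is the usual route, and is also taken in \cite[Section 2.1]{DTA2} and \cite[Appendix A.1]{SBM}. The entries of the inverse covariance matrix had been given earlier by Loh and B\"uhlmann \cite[Lemma 1]{LB}.

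This paper removes those intermediate steps. The transposed incidence matrix sends $X$ to its standardized errors, whose covariance matrix is $I$. Exchanging two factors in this statement gives the theorem. The underlying idea is classical. A square matrix $W$ with $\Cov(WX)=I$ is called a \textit{whitening matrix}, and the relation $W^TW=\Cov(X)^{-1}$ is discussed by Kessy, Lewin and Strimmer \cite[Section 1]{KLS}. Whitening by regression residuals is also the basis of the modified Cholesky decomposition \cite{P}. No novelty is claimed for that relation. The simplification lies in seeing that the definition of the structural hypergraph already supplies $W$.

Theorems \ref{largest} and \ref{symmetry} concern the applications given in \cite{DTA}. Here we shorten the proof of the eigenvalue bound to a few lines, and correct one statement.

Section 2 fixes notation, and Section 3 contains Theorem \ref{main} with its complete proof. Section 4 states the results on eigenvalues, whose proofs are in the Appendix. Section 5 is a short discussion.

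\section{Background}

This section collects the definitions that we need from \cite{DTA}. For related hypergraph operators see Mulas and Reff \cite{MR} and Jost and Mulas \cite{JM}.

\subsection{Hypergraphs and Their Matrices}

\begin{dfn}
A \textit{weighted hypergraph} consists of vertices $v_1,\dots,v_p$, sets of vertices $e_1,\dots,e_q$ called \textit{edges}, and real weights $\omega(v_i,e_k)$ that are non-zero exactly when $v_i\in e_k$.
\end{dfn}

\begin{dfn}
The \textit{incidence matrix} $H$ and the \textit{magnitude matrix} $M$ of a weighted hypergraph are given by
\[
H_{ik}=\omega(v_i,e_k),\qquad M=\diag(m_1,\dots,m_p),\qquad m_i=\sum_k H_{ik}^2.
\]
Its \textit{Kirchhoff Laplacian}, \textit{normalized Laplacian} and \textit{normalized adjacency matrix} are, respectively,
\[
K=HH^T,\qquad L=M^{-1/2}KM^{-1/2},\qquad C=I-L.
\]
\end{dfn}

We write $\diag(B)$ for the diagonal part of a square matrix $B$, so that $M=\diag(K)$. If $B$ is symmetric, its eigenvalues are $\lambda_1(B)\geq\dots\geq\lambda_p(B)$. As in \cite{DTA}, they are called \textit{symmetric about} $a$ if their set is invariant under $\lambda\mapsto 2a-\lambda$.

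\subsection{Linear Bayesian Networks}

\begin{dfn}
Let $G$ be a DAG on $v_1,\dots,v_p$, and let $pa_G(v_k)$ be the set of \textit{parents} of $v_k$, that is, the vertices with an arrow to $v_k$. Let $A=(\beta_{ik})$ be a real matrix with $\beta_{ik}\neq0$ exactly when $v_i\in pa_G(v_k)$. A random vector $X$ is a \textit{linear Bayesian Network} following $G$ if
\begin{equation}\label{model}
X_k=\sum_{i\neq k}\beta_{ik}X_i+\epsilon_k,\qquad k=1,\dots,p,
\end{equation}
for independent errors $\epsilon_k$ with mean $0$ and finite standard deviations $\sigma_k>0$. We write $\Sigma=\Cov(X)$, and call
\[
\Omega=\diag(\Sigma^{-1})^{-1/2}\,\Sigma^{-1}\,\diag(\Sigma^{-1})^{-1/2}
\]
the \textit{normalized inverse covariance matrix}. The invertibility of $\Sigma$ will be part of Theorem \ref{main}.
\end{dfn}

\begin{dfn}
The \textit{moral graph} $G_M$ is the undirected graph joining two distinct vertices when one is a parent of the other, or both are parents of a third. A graph without cycles is a \textit{forest} (a tree or sub-tree in the language of \cite{DTA}).
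\end{dfn}

\section{The Inverse Covariance Matrix and Whitening}

In this section we recall the construction of \cite{DTA} and prove the main theorem.

\subsection{Structural Hypergraphs}

\begin{dfn}
The \textit{structural hypergraph} $G_{ST}$ of a linear BN has the vertices of $G$ and the $p$ edges $e_k=\{v_k\}\cup pa_G(v_k)$, with weights
\[
\omega(v_k,e_k)=\frac{1}{\sigma_k},\qquad \omega(v_i,e_k)=-\frac{\beta_{ik}}{\sigma_k}\quad(i\neq k).
\]
\end{dfn}

From now on $H$, $M$, $K$, $L$ and $C$ are the matrices of $G_{ST}$. There is one edge for each vertex, so $H$ is square.

\begin{thm}[{\cite[Theorem 1]{DTA}}]\label{main}
Let $X$ be a linear Bayesian Network with covariance matrix $\Sigma$ and structural hypergraph $G_{ST}$. Then $\Sigma$ is invertible, and
\[
\Sigma^{-1}=K(G_{ST}),\qquad \Omega=L(G_{ST}).
\]
\end{thm}

\noindent\textbf{Proof:}
Equation \eqref{model} says that $(H^TX)_k=\epsilon_k/\sigma_k$. These variables are uncorrelated with variance $1$, so
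\[
H^T(\Sigma H)=\Cov(H^TX)=I.
\]
Square matrices with product $I$ commute, so $I=(\Sigma H)H^T=\Sigma K$. Thus $\Sigma^{-1}=K$, and normalizing each side by its diagonal gives $\Omega=L$. $\blacksquare$

\vspace{.3cm}

The graph plays no part in this argument. It therefore holds for any random vector satisfying \eqref{model} with uncorrelated errors of positive finite variance, even if $G$ has directed cycles. Acyclicity is not hidden in the existence of $\Sigma$ either. The $p$ orthonormal variables $\epsilon_k/\sigma_k$ lie in the span of $X_1,\dots,X_p$, so they form a basis of it, and every $X_i$ has finite variance.

\section{How Eigenvalues Relate to the Moral Graph}

Theorem \ref{main} is used in \cite{DTA} to decide from the eigenvalues of $\Omega$ whether $G_M$ is a forest. We now revisit those results.

\subsection{The Largest Eigenvalue}

The following is \cite[Theorem 2]{DTA}, with a strict inequality. It is proved in Appendix A.

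\begin{thm}\label{largest}
If the moral graph of a linear Bayesian Network is a forest, then $\lambda_1(\Omega)<2$.
\end{thm}

The proof in \cite{DTA} goes through a Rayleigh quotient estimate for general weighted hypergraphs and a lemma on edge sizes. Neither is needed for this theorem, since the standard change of signs on a bipartite graph, used in \cite{DTA} to prove symmetry, gives the bound as well. The strict inequality is also known from the walk-summability of tree models, due to Malioutov, Johnson and Willsky \cite{MJW}.

\subsection{Eigenvalue Symmetry}

Theorem 3(b) of \cite{DTA} asserts that $G_M$ is a tree whenever the eigenvalues of $\Omega$ are symmetric about $1$ and the following two conditions hold.

\begin{assump}\label{as1}
If $i\neq j$ and $K_{ij}=0$, then $H_{ik}H_{jk}=0$ for every $k$.
\end{assump}

\begin{assump}\label{as2}
If $s\geq1$ is odd and $\tr(C^s)=0$, then $\diag(C^s)=0$.
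\end{assump}

A network with no arrows shows that ``tree'' must be read as ``forest.'' Even then the assertion fails.

\begin{prop}\label{counter}
There is a linear Bayesian Network on five variables that satisfies Assumptions \ref{as1} and \ref{as2}, whose moral graph is complete, and for which the eigenvalues of $\Omega$ are symmetric about $1$, including multiplicities.
\end{prop}

The argument in \cite[Section B.4]{DTA} infers from $\diag(C^s)=0$ that $G_M$ has no closed walk of length $s$. However, the entries of $C$ can have either sign, so the closed walks at a vertex can cancel.

The assumptions are justified in \cite[Lemma 1]{DTA} by drawing the weights independently from continuous distributions. In that setting the conclusion is correct, and can be proved without passing through either assumption.

\begin{thm}\label{symmetry}
Let $X$ be a linear Bayesian Network following a DAG $G$.
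\begin{itemize}
\item[(a)] If $G_M$ is a forest, then the eigenvalues of $\Omega$ are symmetric about $1$, including multiplicities.
\item[(b)] Fix $G$ and $\sigma_1,\dots,\sigma_p$, and draw the weights of the arrows independently from continuous distributions. If $G_M$ is not a forest, then with probability $1$ the eigenvalues of $\Omega$ are not symmetric about $1$.
\end{itemize}
\end{thm}

Part (a) is \cite[Theorem 3(a)]{DTA}, and is proved in Appendix A. Proposition \ref{counter} and part (b) are proved in Appendix B. By conditioning, part (b) also covers random $\sigma_k$ that are independent of the weights.

\section{Discussion and Future Work}

Each edge of the structural hypergraph lists the coefficients of one standardized residual, and Theorem \ref{main} expresses the orthonormality of these residuals. The original proof was already elementary. The gain here is that one covariance identity replaces its chain of matrix formulas, and that the theorem is seen not to depend on acyclicity.

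The eigenvalues alone cannot decide in every case whether $G_M$ is a forest, since the network of Proposition \ref{counter} has the same eigenvalues as a network whose moral graph is one (see Appendix B). It would be useful to have a quantitative form of Theorem \ref{symmetry}(b), bounding the probability that the eigenvalues are nearly symmetric.

\appendix

\section*{Appendix A: Theorems 2 and 3(a)}

\noindent\textbf{Proof:}
A forest is bipartite, so we can choose signs $d_i=\pm1$ that differ on adjacent vertices of $G_M$. Put $D=\diag(d_1,\dots,d_p)$. If $i\neq j$ and $\Omega_{ij}\neq0$, then Theorem \ref{main} gives $\sum_kH_{ik}H_{jk}\neq0$. Hence $v_i$ and $v_j$ lie in a common $e_k$, so they are adjacent in $G_M$ and $d_id_j=-1$. As $\Omega$ has unit diagonal,
\[
D\Omega D^{-1}=2I-\Omega.
\]
This proves Theorem \ref{symmetry}(a). The invertible covariance matrix $\Sigma$ is positive definite, and therefore so is $\Omega$. Thus $\lambda_1(\Omega)=2-\lambda_p(\Omega)<2$, which is Theorem \ref{largest}. $\blacksquare$

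\section*{Appendix B: Proposition 1 and Theorem 3(b)}

\def\thesection{B}
\setcounter{subsection}{0}

\subsection{Proof of Proposition 1}

We use the Paley matrix of order five,
\[
Q=\begin{pmatrix}
0&1&-1&-1&1\\
1&0&1&-1&-1\\
-1&1&0&1&-1\\
-1&-1&1&0&1\\
1&-1&-1&1&0
\end{pmatrix}.
\]
Paley and conference matrices are well-known sources of non-bipartite signed graphs with symmetric spectrum; see \cite{GHMP,HP}. What remains is to realize this one by a network and to check the assumptions.

\vspace{.2cm}

\noindent\textbf{Proof:}
Take the network with an arrow $v_i\to v_k$ for all $1\leq i<k\leq5$, and with
\[
I-A=\begin{pmatrix}
1&-1/4&3/5&1/4&-1/3\\
0&1&-2/5&1/2&1/3\\
0&0&1&-1/4&1/3\\
0&0&0&1&-1/3\\
0&0&0&0&1
\end{pmatrix},\qquad
(\sigma_k^{-2})_k=\Big(\frac32,\frac85,\frac52,\frac83,3\Big).
\]
Its moral graph is complete. Multiplying out,
\[
K=(I-A)\diag(\sigma_1^{-2},\dots,\sigma_5^{-2})(I-A)^T=3I-Q.
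\]
So $M=3I$ and $C=Q/3$, and $\Omega=I-Q/3$ by Theorem \ref{main}. No entry of $K$ is zero, so Assumption \ref{as1} holds.

Let $J$ be the all-ones matrix. Then $Q^2=5I-J$ and $QJ=0$, giving $Q^3=5Q$. Every odd power of $C$ is therefore a multiple of $Q$ and has zero diagonal, so Assumption \ref{as2} holds.

Finally, $Q^2$ has eigenvalues $0,5,5,5,5$, and $\tr Q=0$. Hence $\Omega$ has the eigenvalue $1$ once, and each of $1\pm\sqrt5/3$ twice. $\blacksquare$

\vspace{.2cm}

The same eigenvalues arise from two disjoint arrows of weight $\beta=\sqrt5/2$ and one isolated vertex, with all $\sigma_k=1$. Indeed, each arrow contributes the pair $1\pm\beta/\sqrt{1+\beta^2}=1\pm\sqrt5/3$.

\subsection{Proof of Theorem 3(b)}

We follow the standard method for generic statements (compare Okamoto \cite{O}): express the property by polynomial equations, and find one point at which they fail.

\vspace{.2cm}

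\noindent\textbf{Proof:}
Suppose that $G_M$ has a cycle. Then some vertex $v_c$ has two parents $v_a$ and $v_b$. Otherwise every edge of $G_M$ would come from an arrow of $G$, and the last vertex of the cycle in a topological order would have two parents after all.

Regard $H$, $K$, $M$ and $C$ as functions of the vector $\beta$ of arrow weights, now allowing zero weights. The matrix
\[
N=I-M^{-1}K=M^{-1/2}CM^{1/2}
\]
is similar to the symmetric matrix $C$, and so is diagonalizable. Its entries are rational functions of $\beta$, with denominators $m_i\geq\sigma_i^{-2}>0$. Let $\chi(t)=\det(tI-N)$, and consider the matrix
\[
F(\beta)=\chi(-N).
\]
It is zero exactly when $\chi(-\mu)=0$ for every eigenvalue $\mu$ of $C$, that is, exactly when the eigenvalues of $C$ are symmetric about $0$.

Let $\beta^*$ have $\beta_{ac}=\beta_{bc}=1$ and all other weights $0$. At this point $C$ vanishes outside the $3\times3$ block indexed by $a,b,c$. That block has zero diagonal and non-zero off-diagonal entries, so its trace is $0$ and its determinant is $2C_{ab}C_{bc}C_{ca}\neq0$. Thus $C$ has exactly three non-zero eigenvalues, counted with multiplicity, and their sum is $0$. No two of them are opposite, since the third would then be $0$. Hence $F(\beta^*)\neq0$.

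Some entry of $F$ therefore has a non-zero polynomial as its numerator. A non-zero polynomial in independent continuous random variables vanishes with probability $0$. To see this, view it as a polynomial in the last variable. By induction its leading coefficient is almost surely non-zero, which leaves only finitely many roots for that variable. So $F(\beta)\neq0$ almost surely, and the result follows from $\Omega=I-C$. $\blacksquare$

\end{document}
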